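# Privacy Amplification in Networks of Stable Operations: A Conductance Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A private algorithm often passes its data through several random operations, such as noisy training, rounding and sampling. If the operations are black boxes, standard accounting credits the noise at one bottleneck and ignores the rest. We show that the rest can be credited too, provided the hidden operations map neighboring inputs to neighboring outputs under some coupling. For every acyclic network of such operations and every Rényi order $\alpha\ge2$, the worst-case privacy loss is the network's *effective conductance*, up to an explicit factor. The factor depends only on $\alpha$ and the network's width, and it tends to one for small width. Thus losses add in parallel, and their reciprocals add in series. The proof rests on a new accounting rule: an algorithm with many coupling proofs of privacy pays only for the overlap of two randomly chosen proofs. As applications, we obtain nearly matching, dimension-free bounds for Bernoulli sampling from a stable private algorithm, and amplification by iteration for arbitrary state spaces and noise.

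## 1. Introduction

Differential privacy (Dwork et al., 2006) owes much of its success to two rules that treat algorithms as black boxes. Composition adds the losses of released outputs, and post-processing says that further computation does no harm. Privacy amplification asks when further *random* computation helps.

Imola and Chaudhuri (2021) studied this for a private algorithm whose output $\theta\in[0,1]^d$ stays hidden while $k$ Bernoulli samples with mean $\theta$ are released. Their upper bound is the minimum of the algorithm's guarantee and the sampler's guarantee. They showed that amplification disappears for large $d$, since the algorithm can encode a bit in two distant parameters. They proposed studying other samplers and stronger assumptions on the algorithm.

We assume *stability*: on neighboring inputs, the outputs can be coupled so that they are again neighbors. Our question is the following. If a computation is assembled from black boxes, each private and each either stable or released, how private is the whole?

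The best-understood case is a chain of contractions with additive noise (Feldman et al., 2018; Balle et al., 2019; Bok et al., 2024). Those analyses split the difference between two inputs into small shifts and absorb one at each step. A black box need not allow this. Two adjacent integers or two neighboring graphs have nothing between them.

Our answer has three parts.

1. In Section 3, we prove that coupling proofs of privacy can be averaged. Where one proof pays for a set of steps $C$, a random proof pays only for $C\cap C'$, with $C'$ an independent copy.
2. In Section 4, we deduce that the worst-case loss of every network lies between its effective conductance and an explicit multiple of it. We also show that this multiple must be exponential in the network's width.
3. We specialize to sampling and iteration. If a stable algorithm with loss $\varepsilon$ feeds a sampler with loss $\varepsilon_B$, the final loss satisfies
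$$\frac1{\varepsilon_{\rm out}}\ \ge\ \frac1\varepsilon+\frac1{\varepsilon_B}-(\alpha-1).$$
For Bernoulli sampling this is optimal up to the last term. Appendix B extends the convergent privacy bound of Altschuler and Talwar (2022) to black-box steps.

Section 5 evaluates the bounds on examples. The averaging rule builds on the second-moment method and on hypercontractivity, which we discuss with other earlier work in Appendix C.

## 2. Preliminaries

This section defines the operations we study and the networks built from them.

**Rényi Divergence and Rényi DP.** We write $R_\alpha(P,Q)$ for the Rényi divergence (see Appendix A). The privacy loss of an algorithm $A$ is $\varepsilon_A(\alpha)=\sup_{D\sim D'}R_\alpha(A(D),A(D'))$. Two distributions are *$\varepsilon$-close* if their divergence is at most $\varepsilon$ in both directions.

Unless stated otherwise, $\alpha\ge2$ is a fixed real number. We put
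$$\widehat\varepsilon=\frac{e^{(\alpha-1)\varepsilon}-1}{\alpha-1},\qquad \kappa=\frac{2(\alpha-1)}{\alpha}.$$
The ratio $\widehat\varepsilon/\varepsilon$ increases with $\varepsilon$, and it is $1+O(\alpha\varepsilon)$ when $\alpha\varepsilon\le1$.

**Private and Stable Operations.** Every space carries a reflexive, symmetric neighbor relation $\sim$. Two tuples are neighbors if they are neighbors in every coordinate.

**Definition 1** (Private, stable). A randomized operation $K$ is *$\varepsilon$-private* if $K(x)$ and $K(x')$ are $\varepsilon$-close whenever $x\sim x'$. It is *stable* if, whenever $x\sim x'$, there is a coupling $(Y,Y')$ of $K(x)$ and $K(x')$ in which $Y$ and $Y'$ are almost surely neighbors.

Stability is a randomized form of the 1-stability of McSherry (2009). Suppose neighbors are vectors at distance at most one. Then nonexpansive maps are stable, and so is adding independent noise of any kind. Stochastic rounding to the integer grid is stable for the $\ell_\infty$ distance.

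**Problem Setup.** A *network* $\mathcal N$ is a directed acyclic graph with a source $0$ and nodes $1,\dots,n$ in topological order, all reachable from the source. The source holds the database. Node $v$ has a budget $\varepsilon_v\in(0,\infty]$, and a nonempty set of nodes is marked as *released*.

**Definition 2** ($\mathrm{Post}_\alpha(\mathcal N)$). An *implementation* of $\mathcal N$ assigns to each node $v$ an output space and an operation $K_v$, applied with fresh randomness to the tuple of its parents' values. The operation must be $\varepsilon_v$-private, and it must be stable unless $v$ is released. The algorithm outputs the released values. We let $\mathrm{Post}_\alpha(\mathcal N)$ be the supremum of $\varepsilon_A(\alpha)$ over all implementations $A$.

A private operation that is not stable can always be included by marking it as released.

A *path* is a directed path from the source to a released node, viewed as a set of nodes other than $0$. We assume that every path contains a node of finite budget. A *cut* is a set of finite-budget nodes that meets every path. Its weight is $\varepsilon(C)=\sum_{v\in C}\varepsilon_v$.

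**Definition 3** (Conductance and width). The *conductance* of $\mathcal N$ is
$$\mathrm{Cond}(\mathcal N)=\min\Big\{\sum_v\varepsilon_va_v^2\ :\ a\ge0,\ \ \sum_{v\in\gamma}a_v\ge1\text{ for every path }\gamma\Big\},\tag{1}$$
where nodes of infinite budget have $a_v=0$ and contribute nothing. The *width* $W$ is the largest weight of an inclusion-minimal cut.

Formula (1) is the extremal-length form of effective conductance (Duffin, 1962). Node $v$ is a resistor of resistance $1/\varepsilon_v$, the edges are one-way wires, and $a_v$ is the voltage drop across $v$.

## 3. Amplification from Several Proofs

Consider any algorithm $A$ that draws $X_v$ from $K_v(D,X_{<v})$ for $v=1,\dots,n$ and releases some of these values. Fix databases $D,D'$ and budgets $\varepsilon_v$. A common way to prove privacy is to couple the two runs step by step, paying at the steps where the coupling is inexact (Barthe et al., 2016).

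**Definition 4** (Coupling proof). A *coupling proof with paying set $C$* consists of sets $I_0,\dots,I_n$, where $I_v$ contains pairs of histories of length $v$ and $I_0$ contains the empty pair. Pairs in $I_n$ must agree on all released values. For each $(x,x')\in I_{v-1}$, the proof also gives a joint law $J_v$ of $(y,y')$ such that:

- $y'$ has law $K_v(D',x')$, and $((x,y),(x',y'))\in I_v$ almost surely;
- if $v\notin C$, then $y$ has law $K_v(D,x)$;
- if $v\in C$, then $\varepsilon_v<\infty$ and the law of $y$ is $\varepsilon_v$-close to $K_v(D,x)$.

One such proof gives the standard bound
$$R_\alpha(A(D'),A(D))\le\varepsilon(C).\tag{2}$$
When several proofs exist, it is usual to keep the cheapest. Averaging them can do much better.

**Theorem 1** (Overlap rule). *Let $\mu$ be any distribution over sets that are paying sets of coupling proofs for $(D,D')$. For independent $C,C'$ drawn from $\mu$,*
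$$R_\alpha(A(D'),A(D))\ \le\ \frac1\kappa\log\ \mathbb E\prod_{v\in C\cap C'}\big(1+\kappa\,\widehat\varepsilon_v\big).$$

To first order, a step used with probability $p$ costs $p^2\varepsilon_v$. Subsampling gives a saving of the same form. Here, however, the algorithm is unchanged and the random choice exists only in the analysis. The theorem allows adaptive steps and uses their guarantees at the single order $\alpha$.

## 4. Network Amplification Lower and Upper Bounds

Every cut of a network is the paying set of a coupling proof (Lemma 2 in Appendix D). So (2) bounds $\mathrm{Post}_\alpha(\mathcal N)$ by the minimum weight of a cut. For an algorithm followed by a sampler, this is the upper bound of Imola and Chaudhuri. We now replace the minimum cut by the conductance.

### 4.1 Upper and Lower Bounds for $\mathrm{Post}_\alpha(\mathcal N)$

For the upper bound, we apply Theorem 1 to the cut at a uniformly random voltage level. For the lower bound, we build a Gaussian implementation that averages its inputs according to the electrical current.

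**Theorem 2** (Conductance law). *For every network,*
$$\mathrm{Cond}(\mathcal N)\ \le\ \mathrm{Post}_\alpha(\mathcal N)\ \le\ \frac{e^{(\alpha-1)W}-1}{(\alpha-1)W}\,\mathrm{Cond}(\mathcal N).\tag{3}$$
*If there are $N$ paths and the largest finite budget is $\varepsilon$, then also*
$$\mathrm{Post}_\alpha(\mathcal N)\le 4\log^2(2N)\,\frac{\widehat\varepsilon}{\varepsilon}\,\mathrm{Cond}(\mathcal N).\tag{4}$$

For a given width, the factor in (3) does not depend on the depth, the number of nodes or the state spaces. Bound (4) covers wide networks with few paths, such as trees.

The conductance is the value of a convex quadratic program of linear size. It suffices to replace the path constraints in (1) by variables $u_v$ with $u_0=0$, with $u_v\le u_p+a_v$ on each edge $p\to v$, and with $u_v\ge1$ at released nodes.

### 4.2 Cases Where Bounds Are Close

The two sides of (3) agree up to a factor $1+O(\alpha W)$ when $\alpha W\le1$. For a chain, the estimate takes a simpler form.

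**Theorem 3.** *Let $\mathcal N$ be a chain of $T$ nodes with finite budgets, of which only the last is released. Then*
$$\sum_{t=1}^T\Big(\frac1{\varepsilon_t}-\frac{\alpha-1}2\Big)\ \le\ \sum_{t=1}^T\frac1{\widehat\varepsilon_t}\ \le\ \frac1{\mathrm{Post}_\alpha(\mathcal N)}\ \le\ \sum_{t=1}^T\frac1{\varepsilon_t}.$$

In particular, any $T$ stable $\varepsilon$-private operations in sequence have loss at most $\widehat\varepsilon/T$.

The case $T=2$ covers synthetic data. Suppose an $\varepsilon$-private learner can be coupled on neighboring databases so that the two learned distributions are always $\varepsilon_1$-close. Then releasing $k$ samples gives
$$\frac1{\varepsilon_{\rm out}}\ge\frac1\varepsilon+\frac1{k\varepsilon_1}-(\alpha-1).$$

Bernoulli sampling essentially attains the series bound. Let $B_k(\theta)$ denote $k$ independent samples from the product Bernoulli distribution with mean $\theta\in(0,1)^d$. Call $A$ *$\Delta$-stable* if its outputs on neighboring databases can be coupled so that $\|\operatorname{logit}\theta-\operatorname{logit}\theta'\|_2\le\Delta$. Output perturbation of the logits has this property, by sharing the noise. So does noisy gradient descent on smooth, strongly convex losses with bounded gradient sensitivity, by the argument of Hardt et al. (2016).

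**Theorem 4.** *Let $\varepsilon^*$ be the supremum of $\varepsilon_{B_k(A)}(\alpha)$ over all dimensions $d$ and all $\Delta$-stable $A$ with $\varepsilon_A(\alpha)\le\varepsilon$. Then*
$$\frac1\varepsilon+\frac8{\alpha k\Delta^2}-(\alpha-1)\ \le\ \frac1{\varepsilon^*}\ \le\ \frac1\varepsilon+\frac8{\alpha k\Delta^2}.$$

The conductance is also the sharp answer for large groups, whatever the width.

**Theorem 5.** *Suppose each node $v$ is $\alpha\rho_v$-private at every order $\alpha>1$, and compute $\mathrm{Cond}$ and $W$ from the budgets $\rho_v$. If $D$ and $D'$ differ in at most $m$ records, then for all $\alpha>1$,*
$$R_\alpha(A(D'),A(D))\le\alpha\,(m^2\,\mathrm{Cond}+mW).$$
*For some implementation and some such $D,D'$, the divergence is at least $\alpha m^2\,\mathrm{Cond}$.*

### 4.3 A Case Where Bounds Are Far Apart

A wide network can correct its own errors. Repeating the majority argument of Imola and Chaudhuri in every layer shows that the exponential factor in (3) is needed. For $0<c<\frac12$, let $r_\alpha(c)$ be the divergence between coins of bias $c$ and $1-c$.

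**Theorem 6.** *Let $\mathcal N$ have $T$ layers of $w$ nodes, with $w$ odd and every budget equal to $r_\alpha(c)$. The first layer reads the database, consecutive layers are fully connected, and the last layer is released. Then $W=w\,r_\alpha(c)$ and $\mathrm{Cond}(\mathcal N)=W/T$, while*
$$2\big(\tfrac12-c\big)^2w-\log(4T)\ \le\ \mathrm{Post}_\alpha(\mathcal N)\ \le\ \widehat W/T.$$

For fixed $\alpha$ and $c$, depth $e^{\Theta(w)}$ is therefore necessary and sufficient to bring the loss below one. At $T=\lfloor e^{(1/2-c)^2w}\rfloor$, the ratio $\mathrm{Post}/\mathrm{Cond}$ is exponential in $W$.

## 5. Validation

We evaluate the bounds on examples that can be computed by hand.

**Setup.** The first example is a chain of 100 nodes with budget $0.01$. The second is Bernoulli sampling with $\varepsilon=\alpha k\Delta^2/8=0.1$. The third is a bridge with paths $\{1,3\}$, $\{1,4\}$ and $\{2,4\}$, where $\varepsilon_1=\varepsilon_4=0.03$ and $\varepsilon_2=\varepsilon_3=0.01$. The bridge has width $0.06$, and its optimal drops are all $\frac12$.

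| Network | $\alpha$ | Minimum cut | Lower bound | Upper bound |
|---|---|---|---|---|
| Chain | 10 | 0.01 | 0.000100 | 0.000105 |
| Bernoulli | 2 | 0.1 | 0.0500 | 0.0527 |
| Bridge | 2 | 0.04 | 0.0200 | 0.0207 |

**Results.** Each worst case is determined to within six percent. The minimum cut overestimates it by a factor between about 2 and about 100.

Theorem 1 can also be accurate for large budgets. Take $\alpha=2$, and add noise with mass proportional to $e^{-s|j|}$ to an integer count $T$ times. One step has $e^{\varepsilon}-1=h$, where $h=(e^s-1)^2/e^s$, and its noise has variance $2/h$. Then
$$\frac h{2T}\le e^{\varepsilon_{\rm out}}-1\le\frac hT\qquad\text{for all }s\text{ and }T.$$
The upper bound is Theorem 1 with a uniformly random step. The lower bound is Cauchy–Schwarz applied to the unit shift of the mean.

## 6. Conclusion

Coupling proofs of privacy can be averaged, and the cost of the average is set by their overlap. For networks of stable black boxes, this improves the minimum cut to the effective conductance, which is optimal for every network as its budgets shrink. Composition, amplification by iteration and amplification by sampling are its parallel and series cases.

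Two questions remain open. Theorems 1–4 need guarantees at some order $\alpha\ge2$, and we do not know whether the conductance law follows from a guarantee at one smaller order. We also have no matching bounds for general networks that are wide and have many paths.

## References

- Altschuler, J. and Chewi, S. Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520, 2023.
- Altschuler, J. and Talwar, K. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. NeurIPS, 2022.
- Balle, B., Barthe, G., Gaboardi, M., and Geumlek, J. Privacy amplification by mixing and diffusion mechanisms. NeurIPS, 2019.
- Barthe, G., Gaboardi, M., Grégoire, B., Hsu, J., and Strub, P.-Y. Proving differential privacy via probabilistic couplings. LICS, 2016.
- Bok, J., Su, W., and Altschuler, J. Shifted interpolation for differential privacy. ICML, 2024.
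- Bonami, A. Étude des coefficients de Fourier des fonctions de $L^p(G)$. Ann. Inst. Fourier, 1970.
- Bun, M. and Steinke, T. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.
- Dong, A., Chen, W.-N., and Özgür, A. Leveraging randomness in model and data partitioning for privacy amplification. ICML, 2025.
- Duffin, R. The extremal length of a network. J. Math. Anal. Appl., 1962.
- Dwork, C., McSherry, F., Nissim, K., and Smith, A. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
- van Erven, T. and Harremoës, P. Rényi divergence and Kullback–Leibler divergence. IEEE Trans. Inf. Theory, 2014.
- Evans, W., Kenyon, C., Peres, Y., and Schulman, L. Broadcasting on trees and the Ising model. Ann. Appl. Probab., 2000.
- Feldman, V., Mironov, I., Talwar, K., and Thakurta, A. Privacy amplification by iteration. FOCS, 2018.
- Feldman, V. and Shenfeld, M. Privacy amplification by random allocation. arXiv, 2025.
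- Hardt, M., Recht, B., and Singer, Y. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.
- Imola, J. and Chaudhuri, K. Privacy amplification by Bernoulli sampling. arXiv:2105.10594, 2021.
- Ingster, Y. and Suslina, I. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.
- Kagan, A. A discrete version of the Stam inequality and a characterization of the Poisson distribution. J. Statist. Plann. Inference, 2001.
- McSherry, F. Privacy integrated queries. SIGMOD, 2009.
- Mironov, I. Rényi differential privacy. CSF, 2017.
- Münch, F. Non-negative Ollivier curvature on graphs, reverse Poincaré inequality, Buser inequality, Liouville property, Harnack inequality and eigenvalue estimates. arXiv:1907.13514, 2019.
- Nelson, E. The free Markoff field. J. Funct. Anal., 1973.
- Pierquin, C., Bellet, A., Tommasi, M., and Boussard, M. Privacy amplification through synthetic data: Insights from linear regression. ICML, 2025.
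- Pierquin, C., Bellet, A., Tommasi, M., and Boussard, M. Privacy amplification persists under unlimited synthetic data release. arXiv:2602.04895, 2026.
- Polyanskiy, Y. and Wu, Y. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, 2017.
- Stam, A. Some inequalities satisfied by the quantities of information of Fisher and Shannon. Inform. Control, 1959.
- Vandenbroucque, A., Esposito, A., and Gastpar, M. Contraction of Rényi divergences for discrete channels. arXiv:2609.34570, 2026.
- Wang, Y.-X., Balle, B., and Kasiviswanathan, S. Subsampled Rényi differential privacy and analytical moments accountant. AISTATS, 2019.
- Zhou, C. Pointwise subexponential growth and near-diffusive displacement on bounded-degree graphs with non-negative Ollivier–Ricci curvature. arXiv:2607.27162, 2026.

## Overview

Appendix A fixes definitions and conventions. Appendix B treats algorithms that read a record repeatedly. Appendix C discusses related work, and Appendix D contains all proofs.

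## A. Omitted Definitions

For $\alpha>1$, the Rényi divergence is
$$R_\alpha(P,Q)=\frac1{\alpha-1}\log\mathbb E_Q\Big(\frac{dP}{dQ}\Big)^\alpha,$$
and it is infinite unless $P\ll Q$. An algorithm satisfies $(\alpha,\varepsilon)$-RDP if $\varepsilon_A(\alpha)\le\varepsilon$ (Mironov, 2017).

We use three properties of the divergence (van Erven and Harremoës, 2014). It is additive over product distributions, it cannot increase under post-processing, and it is jointly lower semicontinuous under weak convergence on a Polish space.

We write $\operatorname{dist}(x,x')$ for the length of the shortest sequence of neighbors joining $x$ to $x'$. By reflexivity, the distance between tuples is the largest distance between their coordinates.

All spaces are standard Borel and all neighbor relations are Borel. Couplings and sequences of neighbors are chosen measurably in their endpoints. The Jankov–von Neumann theorem gives a universally measurable choice, which suffices for finitely many steps.

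## B. The Amplification Picture for Multiple Epochs

Iterative training reads a record many times, and each reading can move the two runs further apart. Such a step is not stable, but Theorem 1 still applies.

Let the state space have diameter at most $R\in\{1,2,\dots,\infty\}$ under $\operatorname{dist}$. The algorithm starts from a fixed state and runs $n$ epochs. Epoch $j$ first applies a map $G_j(D,\cdot)$ such that, for the neighboring databases $D,D'$,
$$\operatorname{dist}\big(G_j(D,x),G_j(D',x')\big)\le\operatorname{dist}(x,x')+1.$$
It then applies $b$ operations, with $b$ even. Each is stable, $\varepsilon$-private and the same under $D$ and $D'$. They may depend on the records that the two databases share. Only the final state is released.

**Theorem 7.** *For this algorithm,* $R_\alpha(A(D'),A(D))\le\min\{n,4R\}\,\widehat\varepsilon/b$.

The bound stops growing after $4R$ epochs. Altschuler and Talwar (2022) and Bok et al. (2024) proved bounds of this shape for Gaussian noise and convex losses. Theorem 7 needs neither additive noise nor a vector space.

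## C. Related Work

**Amplification by post-processing.** Feldman et al. (2018) proved the $1/T$ rate for contractive iterations with Gaussian noise, within a framework for additive noise. Balle et al. (2019) gave a coupling bound that allows an arbitrary intermediate distribution, and applied it to translations. Altschuler and Chewi (2023) and Bok et al. (2024) developed shifted composition further. Each of these optimizes over a single coupling argument. Our Theorem 5 adapts their method to networks, whereas Theorem 1 combines different arguments.

Pierquin et al. (2025; 2026) analyze synthetic data from linear generators. Vandenbroucque et al. (2026) study Rényi contraction coefficients, which concern all pairs of input distributions rather than coupled neighbors.

**Mixtures and overlaps.** For independent likelihood ratios and $\alpha=2$, the overlap formula is the second-moment identity of Ingster and Suslina (2003). For Gaussian shifts, a version at higher orders follows from the hypercontractivity theorem of Nelson (1973). Our induction follows the tensorization argument of Bonami (1970).

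Dong et al. (2025) and Feldman and Shenfeld (2025) bound mixtures that arise when an algorithm really does randomize where a record is used. Lemma 1 below is an estimate of the kind used for subsampling (Wang et al., 2019).

**Information in networks.** Theorem 3 is an analogue, for Rényi divergence and nonlinear operations, of the Fisher information inequality of Stam (1959) and its discrete form (Kagan, 2001). Evans et al. (2000) relate effective conductance to reconstruction on trees of binary channels. Polyanskiy and Wu (2017) bound contraction in Bayesian networks by percolation. Their bound gives no decay when every node has contraction coefficient one, as happens for additive noise on an unbounded domain.

For Markov chains on graphs of nonnegative Ollivier curvature with transition rates bounded below, Münch (2019) proves decay of total variation. Zhou (2026) proves a log-Harnack inequality for such chains by adding distance-reducing jumps to a coupling, which is related to our use of a random paying time.

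## D. Proofs

**Proof** (of Theorem 1 and inequality (2)). Fix one proof for each set $C$ in the support of $\mu$. We place all of them on one probability space.

For $v=1,\dots,n$, let $\mathcal F_{v-1}$ denote everything drawn so far. Given $\mathcal F_{v-1}$, draw $X_v$ from $P_v=K_v(D,X_{<v})$. For each $C$, let $J_v^C$ be the joint law that the proof assigns to $(X_{<v},X^C_{<v})$, and let $Q_v^C$ be its first marginal. Draw $X_v^C$ from the conditional law of $y'$ given $y=X_v$ under $J_v^C$. Since $P_v$ and $Q_v^C$ are mutually absolutely continuous, each pair of histories stays in its set $I_v$ almost surely.

Define
$$L_v^C=\frac{dQ_v^C}{dP_v}(X_v),\qquad L^C=\prod_vL_v^C.$$
Then $\mathbb E[L_v^C\mid\mathcal F_{v-1}]=1$, and $L_v^C=1$ for $v\notin C$.

After reweighting the space by $L^C$, the pair $(X_v,X_v^C)$ has conditional law $J_v^C$. So $X^C$ becomes a run of $A$ on $D'$. Its released values equal the released values $Y$ of $X$. Therefore, for every $C$,
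$$\mathbb E[L^C\mid Y]=\frac{dA(D')}{dA(D)}(Y).\tag{5}$$
Conditioning step by step gives $\mathbb E(L^C)^\alpha\le e^{(\alpha-1)\varepsilon(C)}$. With Jensen's inequality, this proves (2) for every $\alpha>1$.

The right side of (5) does not depend on $C$, so (5) also holds for $M=\sum_C\mu(C)L^C$. Jensen's inequality gives
$$\exp\big(\kappa R_\alpha(A(D'),A(D))\big)\le\|M\|_\alpha^2.\tag{6}$$

For nonnegative weights $w$ on the sets $C$, let $M_v(w)=\sum_Cw(C)\prod_{u\le v}L_u^C$. We show by induction on $v$, for all $w$ at once, that
$$\|M_v(w)\|_\alpha^2\le\sum_{C,C'}w(C)w(C')\prod_{u\in C\cap C',\ u\le v}(1+\kappa\widehat\varepsilon_u).\tag{7}$$
For $v=0$ this is an equality.

For $v\ge1$, let $w'(C)=w(C)\mathbf 1[v\in C]$, and put $U=M_{v-1}(w)$ and $V=M_{v-1}(w')$. Both are $\mathcal F_{v-1}$-measurable, and $0\le V\le U$. With $c_C=w'(C)\prod_{u<v}L_u^C$ we have $\sum_Cc_C=V$. If $V>0$, then
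$$M_v(w)=\sum_C\frac{c_C}V\Big(U+V(L_v^C-1)\Big).$$
Apply convexity of $x^\alpha$, then Lemma 1 with $\lambda=V/U$, and then $1+\frac\alpha2x\le(1+x)^{\alpha/2}$. This gives
$$\mathbb E[M_v(w)^\alpha\mid\mathcal F_{v-1}]\le U^\alpha\Big(1+(\alpha-1)\widehat\varepsilon_v\frac{V^2}{U^2}\Big)\le\big(U^2+\kappa\widehat\varepsilon_vV^2\big)^{\alpha/2}.$$
If $V=0$, then $M_v(w)=U$, and the final bound holds with the second term omitted.

Take expectations and use the triangle inequality in $L^{\alpha/2}$:
$$\|M_v(w)\|_\alpha^2\le\|M_{v-1}(w)\|_\alpha^2+\kappa\widehat\varepsilon_v\|M_{v-1}(w')\|_\alpha^2.$$
The induction hypothesis for $w$ and $w'$ now yields (7). Taking $v=n$ and $w=\mu$, and applying (6), completes the proof. ∎

**Lemma 1.** *Let $\alpha\ge2$, let $P,Q$ be $\varepsilon$-close, and let $L=dQ/dP$. For every $\lambda\in[0,1]$,*
$$\mathbb E_P(1-\lambda+\lambda L)^\alpha\le1+\lambda^2(\alpha-1)\widehat\varepsilon.$$

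**Proof.** Let $\beta=\alpha-2$, $q=2\alpha-1$ and $s=(1-\lambda)\beta/q\in[0,1]$. For $y>0$, convexity of $t^q$ and concavity of $t^{\beta/q}$ give
$$\big(\lambda+(1-\lambda)y\big)^\beta\le\big(\lambda+(1-\lambda)y^q\big)^{\beta/q}\le1-s+sy^q.$$
Set $y=1/x$ and multiply by $x^\beta$:
$$(1-\lambda+\lambda x)^{\alpha-2}\le(1-s)x^{\alpha-2}+sx^{-\alpha-1}.\tag{8}$$

Let $\psi(x)=x^\alpha-1-\alpha(x-1)$ and $\psi^*(x)=x^{1-\alpha}-1+(\alpha-1)(x-1)$. Define
$$H(x)=\lambda^2\big[(1-s)\psi(x)+s\psi^*(x)\big]-\psi(1-\lambda+\lambda x).$$
Inequality (8) gives $H''\ge0$. Also $H(1)=H'(1)=0$, so $H\ge0$.

Finally,
$$\mathbb E_P\psi(L)=e^{(\alpha-1)R_\alpha(Q,P)}-1,\qquad \mathbb E_P\psi^*(L)=e^{(\alpha-1)R_\alpha(P,Q)}-1.$$
Both are at most $(\alpha-1)\widehat\varepsilon$, so $\mathbb E_PH(L)\ge0$ gives the claim. ∎

**Lemma 2.** *In any implementation of a network and for any $D\sim D'$, every cut $C$ is the paying set of a coupling proof.*

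**Proof.** Let $S$ contain the source and every node reachable from it in the graph with $C$ deleted. No released node lies in $S$. Let $I_v$ require, for $u\le v$, that $x_u\sim x'_u$ if $u\in S$ and $x_u=x'_u$ otherwise. Under $I_{v-1}$, the two parent tuples $z,z'$ of $v$ are neighbors. There are three cases.

- If $v\in S$, then $v$ is not released, so $K_v$ is stable. Use its coupling.
- If $v\in C$, draw $y=y'$ from $K_v(z')$, which is $\varepsilon_v$-close to $K_v(z)$.
- Otherwise no parent of $v$ lies in $S$, so $z=z'$. Draw $y=y'$ from $K_v(z)$. ∎

**Proof** (of Theorem 2). Let $a$ attain the minimum in (1).

*Upper bound in (3).* Put $u_0^+=0$. For each node, let $u_v^-=\min_{p\to v}u_p^+$ and $u_v^+=u_v^-+a_v$. Then $u_v^+$ is the least $a$-length of a route from the source to $v$. In particular, $u_v^+\ge1$ at released nodes.

For $t\in[0,1)$, the set $\{v:u_v^-\le t<u_v^+\}$ is a cut. Indeed, on any path, the first node with $u_v^+>t$ has $u_v^-\le t$. Draw $t$ uniformly and let $C$ be a minimal cut inside this set. Then $\Pr[v\in C]\le a_v$ and $\varepsilon(C)\le W$. So $Z=\varepsilon(C\cap C')$ satisfies
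$$Z\le W,\qquad \mathbb EZ\le\sum_v\varepsilon_va_v^2=\mathrm{Cond}.$$

We have $\kappa\widehat\varepsilon_v=\frac2\alpha(e^{(\alpha-1)\varepsilon_v}-1)$ and $\frac2\alpha\le1$. Expanding the product gives
$$\prod_{v\in C\cap C'}(1+\kappa\widehat\varepsilon_v)-1\le\frac2\alpha\big(e^{(\alpha-1)Z}-1\big)=\kappa\widehat Z\le\kappa\,\frac{\widehat W}W\,Z.$$
Now apply Lemma 2, Theorem 1 and $\log(1+x)\le x$.

*Bound (4).* Include each node independently with probability $p_v=\min\{1,a_v\log(2N)\}$. Each path is missed with probability at most $1/(2N)$, so the result is a cut with probability at least $\frac12$. Let $C$ be this set conditioned on being a cut. Then $\Pr[S\subseteq C]\le2\prod_{v\in S}p_v$ for every $S$. With $x=\kappa\sum_v\widehat\varepsilon_vp_v^2$,
$$\mathbb E\prod_{v\in C\cap C'}(1+\kappa\widehat\varepsilon_v)=1+\sum_{S\ne\emptyset}\Pr[S\subseteq C]^2\prod_{v\in S}\kappa\widehat\varepsilon_v\le1+4(e^x-1)\le e^{4x}.$$
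Theorem 1 bounds the loss by $4\sum_v\widehat\varepsilon_vp_v^2$, which gives (4).

*Lower bound in (3).* The constraint $a\ge0$ can be dropped from (1), since replacing $a$ by its positive part keeps it feasible and does not raise the cost. So there are Lagrange multipliers $\lambda_\gamma\ge0$, supported on tight paths, such that $2\varepsilon_va_v=\sum_{\gamma\ni v}\lambda_\gamma$ at each node of finite budget. Multiplying by $a_v$ and summing gives $\sum_\gamma\lambda_\gamma=2\,\mathrm{Cond}$.

Choose a random path with probabilities $\lambda_\gamma/(2\,\mathrm{Cond})$. Let $\phi_v$, $\phi_{pv}$ and $e_v$ be the probabilities that it visits $v$, uses the edge $p\to v$, and ends at $v$. At nodes of finite budget, $\phi_v=\varepsilon_va_v/\mathrm{Cond}$. Hence
$$\sum_v\phi_v^2/\varepsilon_v=1/\mathrm{Cond}.$$

Let $X_0$ be a count computed from the database. Let every node's space be $\mathbb R$, with neighbors at distance at most one. With independent standard Gaussians $\xi_v$, set
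$$X_v=\sum_{p\to v}\frac{\phi_{pv}}{\phi_v}X_p+\sigma_v\xi_v,\qquad\sigma_v^2=\frac\alpha{2\varepsilon_v}.$$
If $\phi_v=0$, use arbitrary convex weights. Each node adds noise to a convex combination of its inputs, so it is stable and $\varepsilon_v$-private.

Multiply by $\phi_v$ and sum over $v$. Using $\phi_v=e_v+\sum_{v\to r}\phi_{vr}$ and $\sum_{0\to r}\phi_{0r}=1$, we get
$$\sum_ve_vX_v=X_0+\sum_v\phi_v\sigma_v\xi_v.$$
The left side is a function of the released values. The right side is Gaussian with mean $X_0$ and variance $\alpha/(2\,\mathrm{Cond})$. Changing the count by one therefore gives divergence at least $\mathrm{Cond}$. ∎

**Proof** (of Theorem 3). Each single node is a cut. Choose node $t$ with probability $\lambda_t\propto1/\widehat\varepsilon_t$. Theorem 1 bounds the loss by
$$\frac1\kappa\log\Big(1+\kappa\sum_t\lambda_t^2\widehat\varepsilon_t\Big)\le\Big(\sum_t1/\widehat\varepsilon_t\Big)^{-1}.$$
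This is the middle inequality. The first follows from $1/(e^x-1)\ge1/x-1/2$ for $x>0$. The last follows from Theorem 2, since Cauchy–Schwarz gives $\mathrm{Cond}=(\sum_t1/\varepsilon_t)^{-1}$. ∎

**Proof** (of Theorem 4). Let $F(\eta)=\log(1+e^\eta)$. For two coins with logits $\eta,\eta'$,
$$(\alpha-1)R_\alpha=F\big(\alpha\eta+(1-\alpha)\eta'\big)+(\alpha-1)F(\eta')-\alpha F(\eta).$$
The right side is $\alpha$ times a Jensen gap of $F$. Since $F''\le\frac14$, it is at most the same expression for $\eta^2/8$, which equals $\alpha(\alpha-1)(\eta-\eta')^2/8$.

Call two parameters neighbors if their logits are within $\Delta$ in $\ell_2$. By additivity, $B_k$ is $(\alpha k\Delta^2/8)$-private, and $A$ is stable by assumption. Theorem 3 with $T=2$ gives the first inequality.

For the second, let the database be one bit $D$. Put $\tau=D\Delta+\sigma\xi$, where $\xi$ is standard Gaussian and $\sigma^2=\alpha\Delta^2/(2\varepsilon)$. Let $A$ set all $d$ logits to $\tau/\sqrt d$. This algorithm is $\varepsilon$-private and $\Delta$-stable.

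Let $H$ count the ones among the $kd$ released bits. Given $\tau$, the statistic $(2H-kd)/\sqrt{kd}$ converges in law to $N(\sqrt k\,\tau/2,\,1)$ as $d\to\infty$. So its unconditional law converges to
$$N\big(\sqrt k\,D\Delta/2,\ 1+k\sigma^2/4\big).$$
Post-processing and lower semicontinuity give
$$\varepsilon^*\ge\frac{\alpha k\Delta^2/8}{1+k\sigma^2/4}=\Big(\frac8{\alpha k\Delta^2}+\frac1\varepsilon\Big)^{-1}.\qquad∎$$

**Proof** (of Theorem 5). Take $a$ and $u_v^\pm$ from the proof of Theorem 2, computed with the budgets $\rho_v$. For $s\in[0,1)$, consider the $m$ points $(j+s)/m$ with $0\le j<m$. Let $k_v$ count those in $[u_v^-,u_v^+)$, and let $d_v$ count those that are at least $u_v^+$. Then $d_0=m$, and $d_v=0$ at released nodes. Also $\max_{p\to v}d_p=k_v+d_v$.

We give a coupling proof that maintains $\operatorname{dist}(x_v,x_v')\le d_v$. Join the two parent tuples of $v$ by a sequence of neighbors $z_0,\dots,z_{k_v+d_v}$. Draw $y$ from $K_v(z_{k_v})$. Obtain $y'$ by gluing stable couplings along the remaining $d_v$ links. Released nodes have no such links, so they need not be stable.

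Group privacy (Bun and Steinke, 2016) states that a bound $\alpha\rho$ at all orders $\alpha>1$ for neighbors implies a bound $\alpha k^2\rho$ at distance $k$. So step $v$ costs $\alpha k_v^2\rho_v$, and (2) bounds the total divergence by $\alpha\sum_v\rho_vk_v^2$.

For uniform $s$, the variable $k_v$ has mean at most $ma_v$ and takes at most two values, which are consecutive integers. Hence $\mathbb Ek_v^2\le m^2a_v^2+ma_v$, and some $s$ satisfies
$$\sum_v\rho_vk_v^2\le m^2\,\mathrm{Cond}+m\sum_v\rho_va_v.$$

Let $C$ be the random minimal cut from the proof of Theorem 2. Its inclusion probabilities are feasible in (1) and are at most $a$. By optimality they equal $a$. Therefore $\sum_v\rho_va_v=\mathbb E\rho(C)\le W$.

For the lower bound, use the Gaussian implementation with $\sigma_v^2=1/(2\rho_v)$ and change the count by $m$. ∎

**Proof** (of Theorem 6). A set that omits a node from every layer misses a path. So the minimal cuts are exactly the layers, and $W=w\,r_\alpha(c)$. By symmetry and convexity, $a_v=1/T$ is optimal in (1), giving $\mathrm{Cond}=W/T$. The upper bound is now (3).

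For the lower bound, let the database be one bit, and let any two bits be neighbors. Each node takes the majority of its inputs and flips it with probability $c$. This operation is stable and $r_\alpha(c)$-private.

By Hoeffding's inequality, the majority of a layer differs from the majority of its inputs with probability at most $q=e^{-2(1/2-c)^2w}$. So the last majority differs from the database with probability $p\le Tq$. By symmetry, $p$ is the same for both databases.

If $Tq>\frac12$, the claimed bound is negative and there is nothing to prove. Otherwise the loss is at least
$$\frac1{\alpha-1}\log\big((1-p)^\alpha p^{1-\alpha}\big)\ge\log\frac1p-\frac{\alpha}{\alpha-1}\log2\ge\log\frac1{4Tq}.\qquad∎$$

**Proof** (of Theorem 7). Our coupling proofs maintain an upper bound $r$ on the distance between the two states. The map $G_j$ is a free step that raises $r$ by one.

At any other operation $K$, join the states by a sequence of neighbors $z_0,\dots,z_r$. There are two options:

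- Glue stable couplings along the whole sequence. This step is free and keeps the bound $r$.
- If $r\ge1$, draw $y$ from $K(z_1)$ and glue along the other $r-1$ links. This step pays $\varepsilon$ and lowers the bound to $r-1$.

Any schedule that ends with $r=0$ is a coupling proof.

First, pay at one uniformly random operation in each epoch, independently across epochs. Two independent schedules coincide in a given epoch with probability $1/b$. Theorem 1 gives the bound
$$\frac n\kappa\log\Big(1+\frac{\kappa\widehat\varepsilon}b\Big)\le\frac{n\widehat\varepsilon}b.$$

This proves the theorem unless $n>4R$. In that case, pay nothing during the first $n-R$ epochs. After them we may take $r=R$, by the diameter bound. In each of the last $R$ epochs, pay at one uniformly random operation in each half, with all choices independent. Each such epoch lowers $r$ by one, so the schedule ends with $r=0$. Theorem 1 gives the bound
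$$\frac{2R}\kappa\log\Big(1+\frac{2\kappa\widehat\varepsilon}b\Big)\le\frac{4R\,\widehat\varepsilon}b.\qquad∎$$
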